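# Root Cause Identification for Collective Anomalies Selected by an Unknown Detector

Claude

*Autonomous unpublished manuscript*

## Abstract

Root causes of collective anomalies are usually sought by comparing direct effects in normal data and in an anomalous window. That window, however, was chosen because a detector found its values unusual, and this choice alone can distort the estimated effects. This paper asks whether root causes can still be identified when the detector is an unknown function of the empirical marginal distributions of all the time series. It first characterizes the pairs of linear causal models that such a detector can make indistinguishable. It then shows that, in an acyclic summary causal graph, loops restore the identifiability of direct effects and root causes, even with Gaussian noise. For lag-one Gaussian models on an arbitrary summary graph, it gives a necessary and sufficient matching criterion. Finally, it presents an algorithm that uses a single window. The algorithm controls false reports conditionally on the alarm at every window length. Under a mild support condition, it asymptotically finds every root cause that any method with this guarantee can find.

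## 1 Introduction

Assaad, Ez-zejjari and Zan (2023) introduced EasyRCA, a method that traces collective anomalies to their root causes with the help of an acyclic summary causal graph with loops (ASCGL). Its statistical step estimates direct effects on the anomalous window and compares them with their normal values. This step treats the window as an ordinary sample from an intervened system.

In a monitoring system, the window is instead the one on which an alarm fired. A system watched for long enough produces collective anomalies by chance, and a weak intervention is noticed mostly when the noise reinforces it. In both cases the regression is run on data selected on its response and on its regressors. Example 1 shows that the resulting error need not vanish as the window grows. This raises the following question: *can an intervention be told apart from the effect of selection, without knowing the detector?*

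For Gaussian data without temporal dependence the answer is no. We show that loops change the answer. In EasyRCA a loop is a nuisance that enlarges the adjustment set. Under selection it is useful, because it makes $Y_t$ a collider between $Y_{t-1}$ and the other parents of $Y_t$. The interaction created by this collider survives selection and reveals the one scale parameter that selection hides. We obtain three results.

1. Suppose that every vertex with a parent has a loop or non-Gaussian noise. Then root causes are identifiable for almost every intervention. Under a simple condition on lags, the direct effects on these vertices are identifiable for every intervention (Theorem 1).
2. In generic lag-one Gaussian models on any summary graph, identifiability is decided by matching each vertex to its own pair of parents (Theorem 2).
3. Identifiable root causes can be recovered from one window, with a miss probability that is exponentially small in its length, even if the alarm was extremely improbable (Theorem 3).

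Section 2 sets up the problem and Section 3 discusses earlier work. Section 4 contains the results and their proofs. Section 5 works out examples and Section 6 concludes.

## 2 Problem setup

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an ASCGL, that is, a directed graph whose only directed cycles are loops. Let $n=|\mathcal V|$, and let $\gamma\ge1$ bound all lags. A linear structural causal model (SCM) $M$ compatible with $\mathcal G$ has at each vertex $v$ a *mechanism* $m_v$ of the form

$$X_{v,t}=\sum_{u\in\mathcal V}\sum_{h=0}^{\gamma} b_{vu,h}X_{u,t-h}+\xi_{v,t}.$$

The *direct effects* $b_{vu,h}$ vanish unless $u\to v$ is in $\mathcal G$, and $b_{vv,0}=0$. Instantaneous effects are allowed, and the model need not be stable.

**Assumption 1.** The noise variables are independent, and $\xi_{v,t}$ has density $e^{\ell_v}$ with $\ell_v\in C^2(\mathbb R)$.

Intercepts are absorbed in the noise. We write the residual and its lag polynomials as

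$$r_{v,t}(x)=x_{v,t}-\sum_{u,h}b_{vu,h}x_{u,t-h}=\sum_{u,h}a_{vu,h}x_{u,t-h},\qquad a_{vu}(z)=\sum_h a_{vu,h}z^h .$$

Thus $a_{vv,0}=1$, and we set $a_{vu,h}=0$ for $h\notin\{0,\dots,\gamma\}$. A mechanism *has a loop* if $a_{vv}$ is not constant. It *has an input* if $a_{vu}\neq0$ for some $u\ne v$.

**Definition 1 (Root causes).** Let $M^0$ be the SCM of the normal regime. The root causes of an SCM $M$ are the vertices $v$ with $m_v\neq m^0_v$. We write $\bar M$ for the SCM that generated the anomalous window, and $\mathcal C$ for its set of root causes.

Both parametric and structural interventions are covered. Unlike Assaad et al. (2023, Assumption 2), we do not assume that every anomaly comes from an intervention. In particular, $\mathcal C$ may be empty.

A *window* $x$ consists of the times $1-\gamma,\dots,T+\gamma$. The times $1,\dots,T$ are *inner*, and the other $2\gamma$ times are its *ends*. A pair $(v,t)$ is a *site*. We condition throughout on the values at times $t\le0$. By acyclicity, the remaining values have density

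$$p_M(x)=\exp\sum_{v}\sum_{t=1}^{T+\gamma}\ell_v(r_{v,t}(x)).$$

**Definition 2 (Detector).** The *histogram* of $v$ is the empirical distribution of $x_{v,1},\dots,x_{v,T}$. Let $H(x)$ consist of the $n$ histograms and the values at the ends. A *detector* raises an alarm with probability $D(H(x))$, where $D$ is any measurable function with values in $[0,1]$ that gives the alarm positive probability.

This covers alarms on means, variances, maxima or quantiles, goodness-of-fit tests against the normal marginal distribution, and runs above a threshold that start at time $1$ and stop at time $T$. It also covers all logical combinations of these, such as the event that the set of anomalous vertices equals a given set.

Some restriction on the detector is unavoidable. By rejection sampling, a detector that sees the whole window can make any positive density resemble any other.

**Problem.** Given $\mathcal G$, $\gamma$, $M^0$ and one window on which an unknown detector raised an alarm, find as much of $\mathcal C$ as possible without reporting any vertex outside $\mathcal C$.

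## 3 Related works

Mechanisms of two regimes are compared by Budhathoki et al. (2021) for non-temporal data, and by Assaad et al. (2023) for time series. Ferreira and Assaad (2024) characterize the direct effects that are identifiable from a general summary graph. Ruer et al. (2026) dispense with the given graph by discovering a difference graph. The guarantees in these works concern the unselected distribution. Orchard et al. (2025) treat a single outlying observation, with p-values that are not conditional on its detection.

Selection bias has its own literature. Without functional assumptions, $P(y\mid x)$ cannot be recovered when $Y$ is a direct cause of selection (Bareinboim, Tian and Pearl, 2014). Odds ratios can survive (Didelez, Kreiner and Keiding, 2010), and further constraints sometimes restore identifiability in discrete models (Evans and Didelez, 2015). The closest identifiability results are those of Zhang et al. (2016), for independent observations of a cause and an effect selected on the effect. The non-Gaussian case of Proposition 2 is close to their argument. Here every series is subject to selection, and the main case is the Gaussian one. Zheng et al. (2024) identify which dependencies in a sequence are due to selection, rather than the underlying direct effects. That conditioning on a rare event changes the apparent dynamics of a Markov process is well known (Chetrite and Touchette, 2015).

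Our algorithm combines three existing ideas. The first is conditioning on order statistics and on pairwise exchanges (Kalbfleisch, 1978; Liang and Qin, 2000; Mukherjee, 2016). Sei and Yano (2024) develop it for multivariate data, and Sukeda and Sei (2026) for Markov models. The second is error control conditional on selection (Fithian, Sun and Taylor, 2014). The third is universal inference (Wasserman, Ramdas and Balakrishnan, 2020).

The dependence parameters estimated by these conditional likelihoods correspond to the interactions defined below. To our knowledge, two things are new here: the passage from interactions to the mechanisms of a dynamic system, and a power guarantee for dependent data conditional on arbitrarily atypical histograms.

## 4 Root cause identification under selection

### 4.1 What selection leaves intact

Permutations preserve Lebesgue measure. Hence, given $H$, the window ranges over the rearrangements of the inner values of each series, with probabilities proportional to $p_M$. A detector does not alter this conditional law. We first describe the information that it carries.

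**Definition 3 (Interaction).** For distinct sites $i=(u,s)$ and $j=(w,t)$ in $\mathcal V\times\mathbb Z$, let

$$I_{ij}[m_v](x)=\sum_{\tau\in\mathbb Z}a_{vu,\tau-s}\,a_{vw,\tau-t}\,\ell_v''(r_{v,\tau}(x)),\qquad I[M]=\sum_v I[m_v].$$

Two mechanisms at $v$, or two SCMs, are *equivalent* if their families $I$ of interactions coincide. The *row* $I^v$ is the subfamily in which $i$ belongs to the series $v$.

For an inner site $i$, the function $I_{ij}[M]$ is the mixed derivative $\partial_i\partial_j\log p_M$.

Consider the block of times $t-\gamma,\dots,t+\gamma$ around an inner time $t$. Write $y=x_{v,t}$, and write $\nu$ for all other entries of the block. Every term of $\log p_M$ that involves $y$ appears in

$$U^M_v(y,\nu)=\sum_w\sum_{\tau=t}^{t+\gamma}\ell_w(r_{w,\tau}(x)),$$

and this function does not depend on $t$. A *segment* consists of two consecutive blocks, so its length is $L=4\gamma+2$. Exchanging the two central values of the series $v$ in a segment decreases $\log p_M$ by

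$$\Delta^M_v(y,\nu,y',\nu')=U^M_v(y,\nu)+U^M_v(y',\nu')-U^M_v(y',\nu)-U^M_v(y,\nu').$$

**Proposition 1.** *The following are equivalent:*

1. *$M$ and $M'$ are equivalent;*
2. *for every $T$, the ratio $p_M/p_{M'}$ is a function of $H$;*
3. *$\Delta^M_v=\Delta^{M'}_v$ for every $v$.*

*In this case, for every $T$ and every $\varepsilon>0$, there is a detector under which the laws of the window given the alarm, in the two models, are within $\varepsilon$ in total variation.*

*Proof.* Put $W_v=U^M_v-U^{M'}_v$. Sites more than $\gamma$ steps apart do not interact. So (1) says exactly that $\partial_yW_v(y,\nu)$ does not depend on $\nu$, for every $v$.

Assume (1), and write $\partial_yW_v=f_v'(y)$. Then

$$\log(p_M/p_{M'})-\sum_v\sum_{t=1}^Tf_v(x_{v,t})$$

has zero derivative in every inner coordinate. It therefore depends only on the ends, which gives (2).

Exchanges of inner values within a series preserve $H$, so (2) implies (3). Differentiating (3) in $y$ and in a coordinate of $\nu$ gives (1).

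For the last claim, let $\Lambda=p_M/p_{M'}$. Choose an integer $k$ for which the event $(1+\varepsilon)^k\le\Lambda<(1+\varepsilon)^{k+1}$ has positive probability, and raise the alarm on this event. By (2), this is a detector. The ratio of the two selected densities is $\Lambda/\mathbb E_{M'}[\Lambda\mid\text{alarm}]$, which lies between $(1+\varepsilon)^{-1}$ and $1+\varepsilon$. ∎

Equivalent models can thus be confused even when the detector is known. It remains to find out how large the equivalence classes are.

### 4.2 Identifying root causes from loops

**Definition 4 (Anchored and rigid mechanisms).** A mechanism at $v$ is *anchored* if it has no input, or has non-Gaussian noise, or has a loop. It is *rigid* if it has no input, or has non-Gaussian noise, or has a loop and the polynomials $a_{vu}$, $u\ne v$, have no common nonzero complex root. An SCM is anchored, or rigid, if all its mechanisms are.

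A mechanism with a loop is rigid as soon as one of its inputs acts at a single lag. It is also rigid for almost all coefficients if it has two inputs. A structural intervention that cuts all inputs produces a rigid mechanism.

**Proposition 2.** *Let $m$ be a mechanism at $v$, and let $\mathcal F$ be the set of mechanisms $\tilde m$ at $v$ with $I^v[\tilde m]=I^v[m]$.*

1. *If $m$ has no input, then every member of $\mathcal F$ has no input and is equivalent to $m$.*
2. *If $m$ is anchored and has an input, then $\mathcal F$ contains finitely many equivalence classes and finitely many vectors of direct effects.*
3. *If $m$ is rigid and has an input, then $\mathcal F$ consists of the mechanisms that have the direct effects of $m$ and for which $\tilde\ell-\ell$ is affine. All of them are equivalent to $m$.*

*Proof.* Call $\tilde m$ a *tilt* of $m$ if it has the same direct effects and $\tilde\ell-\ell$ is affine. By Definition 3, tilts are equivalent to $m$.

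Let $\tilde m\in\mathcal F$. If neither mechanism has a loop or an input, all their interactions vanish and (1) holds for $\tilde m$. Otherwise let $p=\max(\deg a_{vv},\deg\tilde a_{vv})$ and $i=(v,0)$. If $p\ge1$, take $j=(v,-p)$. If $p=0$, take $j=(u,-h)$, where $u\ne v$ and one of $a_{vu,h}$, $\tilde a_{vu,h}$ is nonzero. In both cases only $\tau=0$ contributes to $I_{ij}$, so

$$c\,\ell''(r_{v,0}(x))=\tilde c\,\tilde\ell''(\tilde r_{v,0}(x))\quad\text{for all }x. \tag{1}$$

Here $c$ and $\tilde c$ are the coefficients of $x_j$ in the two residuals, and one of them is nonzero. The second derivative of a log-density on $\mathbb R$ cannot vanish identically, so both are nonzero. In particular $\deg a_{vv}=\deg\tilde a_{vv}=p$.

If $r_{v,0}=\tilde r_{v,0}$, then $c=\tilde c$ and $\ell''=\tilde\ell''$, so $\tilde m$ is a tilt of $m$. If not, these two linear forms are linearly independent, because both give coefficient $1$ to $x_{v,0}$. They then take every pair of real values, and equation (1) forces $\ell''$ and $\tilde\ell''$ to be constant.

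It therefore remains to treat two Gaussian mechanisms, with variances $\sigma^2$ and $\tilde\sigma^2$. Put $\alpha_u=a_{vu}/\sigma$ and $\tilde\alpha_u=\tilde a_{vu}/\tilde\sigma$. The interaction of $(v,s)$ and $(u,t)$ under $m$ is minus the coefficient of $z^{t-s}$ in $\alpha_v(z)\alpha_u(1/z)$. Equality of the rows therefore reads

$$\alpha_v(z)\alpha_v(1/z)-\tilde\alpha_v(z)\tilde\alpha_v(1/z)\ \text{ is constant}, \tag{2}$$

$$\alpha_v(z)\alpha_u(1/z)=\tilde\alpha_v(z)\tilde\alpha_u(1/z)\qquad(u\ne v). \tag{3}$$

If $m$ has no input, equation (3) shows that $\tilde m$ has none. All nonzero interactions then lie in the row $v$, so the two mechanisms are equivalent.

If $m$ is anchored and has an input, then $p\ge1$. The coefficient of $z^p$ in equation (2) gives

$$\tilde\alpha_{v,0}\,\tilde\alpha_{v,p}=\alpha_{v,0}\,\alpha_{v,p}\neq0. \tag{4}$$

By equation (3), $\tilde\alpha_v$ divides a fixed nonzero element of $\mathbb R[z,1/z]$. Its constant term is nonzero, so there are finitely many choices for it up to a scalar. Equation (4) and the inequality $\tilde\alpha_{v,0}>0$ fix the scalar. Equation (3) then determines every $\tilde\alpha_u$. These polynomials determine the direct effects and the interactions, which proves the second claim.

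If $m$ is moreover rigid, the elements $\alpha_u(1/z)$, $u\ne v$, generate the unit ideal of $\mathbb R[z,1/z]$. Equation (3) then shows that $\tilde\alpha_v$ divides $\alpha_v$ in this ring. Both have degree $p$ and a positive constant term, so they are positive multiples of each other. By equation (4) they are equal. Hence $\tilde\sigma=\sigma$ and $\tilde\alpha_u=\alpha_u$ for all $u$, and $\tilde m$ is a tilt of $m$. ∎

The loop is used in equation (4). Acyclicity now lets us apply the proposition one vertex at a time, starting from the sinks.

**Theorem 1.** *Let $\mathcal G$ be an ASCGL.*

*(a) Suppose that $\bar M$ is rigid. An SCM $M'$ compatible with $\mathcal G$ is equivalent to $\bar M$ if and only if $m'_v$ is equivalent to $\bar m_v$ for every $v$. In particular, the direct effects on every vertex with an input are identifiable. Among the SCMs equivalent to $\bar M$, the unique smallest set of root causes is*

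$$\mathcal C^*=\{v:\ \bar m_v\text{ is not equivalent to }m^0_v\}.$$

*(b) Fix a vertex $v$, and fix anchored mechanisms $\bar m_w$ at all other vertices. For every anchored $\bar m_v$ outside finitely many equivalence classes, $v$ is a root cause of every anchored SCM equivalent to $\bar M$.*

*Proof.* Order the vertices topologically. The row $I^v[m_w]$ vanishes unless $w=v$ or $w$ is a child of $v$. Hence, if $M'$ is equivalent to $\bar M$,

$$I^v[m'_v]=I^v[\bar m_v]+\sum_{w>v}\big(I^v[\bar m_w]-I^v[m'_w]\big). \tag{5}$$

(a) We use downward induction on $v$. If the mechanisms at all $w>v$ are equivalent, the sum in (5) vanishes. Proposition 2 then shows that $m'_v$ is equivalent to $\bar m_v$. The converse follows by summing over $v$.

Thus every SCM equivalent to $\bar M$ has all of $\mathcal C^*$ among its root causes. Replacing $\bar m_v$ by $m_v^0$ for each $v\notin\mathcal C^*$ gives one with no other root cause.

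(b) We claim that, as $M'$ ranges over the anchored SCMs equivalent to $\bar M$, the family $(I[m'_w])_{w>v}$ stays in a finite set that depends only on $(\bar m_w)_{w>v}$. This is vacuous for the last vertex. If it holds for $v$, then (5) leaves finitely many possible rows for $m'_v$. By Proposition 2, the anchored mechanisms with a given row form finitely many equivalence classes. So the claim holds for the preceding vertex.

Now suppose that $m'_v=m^0_v$. By (5) and the claim, $I^v[\bar m_v]$ lies in a finite set that does not depend on $\bar m_v$. Proposition 2 leaves finitely many equivalence classes for $\bar m_v$. ∎

In part (a), consider a vertex that has an input in at least one of the two regimes. It belongs to $\mathcal C^*$ unless its direct effects are unchanged and its noise density is only multiplied by a factor $e^{c_0+c_1\xi}$. For Gaussian noise, this exception is exactly a shift of the intercept, and Proposition 1 shows that it cannot be removed.

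Part (b) needs no condition on lags. Suppose that the new mechanisms on $\mathcal C$ are drawn independently, from laws that give probability zero to each equivalence class, and that $\bar M$ is anchored. Then $\mathcal C$ is almost surely the unique smallest set of root causes among the anchored SCMs equivalent to $\bar M$.

### 4.3 Graphs with missing loops or with cycles

Assaad et al. (2023) simulate normal regimes in which all lags equal one and the noise is Gaussian. For this class the role of the graph can be described exactly. In this subsection $\mathcal G$ is any directed graph, and $\mathrm{Pa}(v)$ contains $v$ when $v$ has a loop. Without instantaneous effects, the formula for $p_M$ and Proposition 1 remain valid in the presence of cycles.

**Definition 5 (Pair graph).** The pair graph of $\mathcal G$ is the bipartite graph that joins each vertex $v$ to every two-element subset of $\mathrm{Pa}(v)$.

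**Theorem 2.** *Consider the class of SCMs $X_{v,t}=\sum_{u\in \mathrm{Pa}(v)}b_{vu}X_{u,t-1}+\xi_{v,t}$ with Gaussian noise of variance $\sigma_v^2$. For almost every $(b,\sigma^2)$, and for every $v$ with $\mathrm{Pa}(v)\ne\emptyset$, the following are equivalent:*

1. *all equivalent SCMs in the class have the same direct effects on $v$;*
2. *every maximum matching of the pair graph covers $v$.*

*Proof.* Use the coordinates $N_{vu}=b_{vu}/\sigma_v^2$ and $\sigma_v^2$. The interaction of $(v,t)$ and $(u,t-1)$ is $N_{vu}$. For $u\neq w$, the interaction of $(u,t)$ and $(w,t)$ is $-\sum_v\sigma_v^2N_{vu}N_{vw}$. There are no others.

Let $q_v=(N_{vu}N_{vw})_{\{u,w\}}$, a vector indexed by the two-element subsets of $\mathcal V$. The equivalent models are those with the same $N$ and with variances $\sigma_v^2+d_v>0$, where $\sum_vd_vq_v=0$. Their direct effects are $(\sigma_v^2+d_v)N_{vu}$. Almost everywhere, some $N_{vu}$ is nonzero. Then (1) holds exactly when every such linear relation has $d_v=0$, that is, when removing $q_v$ lowers the rank of $(q_w)_{w\in\mathcal V}$.

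For $\mathcal W\subseteq\mathcal V$, we claim that the rank of $(q_w)_{w\in\mathcal W}$ is almost everywhere the size of a largest matching of vertices of $\mathcal W$. A nonzero minor has a nonzero term in its expansion, and this term gives a matching. Conversely, given a matching, let $(N_{wu})_u$ be the indicator of the pair matched to $w$. The matched vectors $q_w$ are then distinct unit vectors, so the corresponding minor is a nonzero polynomial in $N$. This proves the claim, by an argument that goes back to Edmonds (1967).

Finally, removing $v$ lowers the size of a maximum matching exactly when (2) holds. ∎

In an ASCGL with a loop at every vertex, each $v$ with a parent $u\ne v$ can be matched to $\{u,v\}$, and these pairs are distinct. Neither feature of the graph can simply be dropped. In $X\to Y$ with no loop on $Y$, the vertex $Y$ has no pair. In $X\rightleftarrows Y$ with both loops, the two vertices compete for one pair, and neither has identifiable direct effects.

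### 4.4 An algorithm for a single window

We return to ASCGLs. Let $\Theta$ be a set of compatible SCMs that contains $M^0$ and $\bar M$. We assume that it is compact for convergence of the direct effects together with locally uniform convergence of the $\ell_v$. Let $\pi$ be a probability measure with full support in $\Theta$, and let

$$\Theta_v=\{M\in\Theta:m_v=m_v^0\}.$$

Write $\phi(z)=1/(1+e^{-z})$.

**Algorithm 1 (SwapRCA).** The input is the window, $\Theta$, $\pi$, $M^0$ and a level $\delta\in(0,1)$.

1. Cut the inner times into $\lfloor T/L\rfloor$ disjoint segments, and label them cyclically by the vertices.
2. For the $k$-th segment, with label $u$, let $\Delta_k^M$ be the value of $\Delta^M_u$ on that segment.
3. For each integer $R\ge1$, let $Q_R(M)=\prod_k\phi(\Delta^M_k)$. The product runs over the segments whose entries all lie in $[-R,R]$.
4. For each vertex $v$, compute
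$$E_v=\sum_{R\ge1}2^{-R}\,\frac{\int Q_R(M)\,d\pi(M)}{\max_{M\in\Theta_v}Q_R(M)}.$$
5. Return $\hat{\mathcal C}=\{v:E_v\ge1/\delta\}$.

The ratio in step 4 stops depending on $R$ once $R$ exceeds the absolute values of all entries.

The difficulty in analysing the power of the algorithm is that the selected window need not obey the ergodic theorem of $\bar M$. The next proposition replaces that theorem. It says that any local pattern that can be assembled from frequent values is itself frequent.

**Proposition 3.** *Let $h_T$ be values of $H$ whose histograms converge weakly to probability measures $\mu_u$, $u\in\mathcal V$. Let $O\subseteq\mathbb R^{nL}$ be an open set of segment values that meets $\prod_u(\operatorname{supp}\mu_u)^L$, and fix a vertex $v$. There is $c>0$ such that, for large $T$,*

$$P_{\bar M}\big(\text{at least }cT\text{ segments labelled }v\text{ lie in }O\ \big|\ H=h_T\big)\ge1-e^{-cT}.$$

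*Proof.* We construct a random rearrangement that preserves the conditional law and produces the pattern many times.

*Constants.* Let $q=nL$. The set $O$ contains a product of $q$ bounded open intervals, one for each site of a segment, each of positive mass under the corresponding $\mu_u$. By weak convergence there is $\kappa>0$ such that, for large $T$:

- each interval contains at least $\kappa T$ inner values of its series;
- at least $\kappa T$ segments are labelled $v$.

Call an inner time *bad* if it is within distance $\gamma$ of an end or of an entry outside $[-R,R]$. By tightness, we can choose $R$ so that $[-R,R]$ contains all the intervals and, for large $T$, every arrangement of $h_T$ has at most $\kappa T/4$ bad times. Put

$$g=\left\lfloor\frac{\kappa T}{4(L+q)(2\gamma+1)}\right\rfloor .$$

*Random groups.* Draw $g$ groups, independently of each other and of the window $x$. A group consists of a uniformly chosen segment labelled $v$ and, for each of its $q$ sites, a *partner* site in the same series at an independent uniform inner time. We *keep* a group if its $L+q$ times are distinct and lie at distance greater than $\gamma$ from all times of earlier groups. Which groups are kept does not depend on $x$.

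Fix $x$, and reveal the draws one by one. Call a time *blocked* if it is bad or within distance $\gamma$ of a time already drawn. At most $\kappa T/2$ times are ever blocked. Call a group *ready* if, when drawn, its segment contains no blocked time, and each partner is unblocked and carries a value in the interval of its site. Ready groups are kept.

Whatever the earlier draws, the segment succeeds with probability at least $1/2$, and each partner succeeds with probability at least $\kappa/2$. The number of ready groups therefore stochastically dominates a binomial variable with parameters $g$ and $p_1=\frac12(\kappa/2)^q$.

*Resampling.* The exchanges of a site with its partner, over all kept groups, are disjoint transpositions. Among all products $\omega$ of these transpositions, choose one with probability proportional to $p_{\bar M}(\omega x)$, and put $x'=\omega x$. Given the draws, this resamples $x$ from its conditional law on an orbit of a finite group. Hence $x'$ has the same law as $x$.

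No residual involves exchanged sites from two different kept groups. So, given $x$ and the draws, the choices made in different groups are independent. In a ready group, each of the $2^q$ choices changes a bounded number of residuals, all computed from entries in $[-R,R]$. By continuity of the $\ell_u$, each choice has probability at least some $p_2>0$ that does not depend on $T$. The choice that performs all $q$ exchanges puts the segment in $O$.

Two applications of Hoeffding's inequality show that $x'$ has at least $p_1p_2g/4$ segments labelled $v$ in $O$, except with exponentially small probability. The same then holds for $x$. ∎

**Definition 6 (Rich limits).** The limits $(\mu_u)$ are *rich* if they all have full support, or if all log-densities in $\Theta$ are real analytic and the support of each $\mu_u$ has a limit point.

The second case includes Gaussian, Student and logistic noise, and it allows histograms confined above a threshold.

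**Theorem 3.**

*(a) For every $T$ and every detector, $P_{\bar M}(\hat{\mathcal C}\subseteq\mathcal C\mid\text{alarm})\ge1-\delta$.*

*(b) Suppose that no SCM in $\Theta_v$ is equivalent to $\bar M$. Let $h_T$ be any values of $H$ whose histograms have rich weak limits, and let $\log(1/\delta)=o(T)$. Then there is $c>0$ such that $P_{\bar M}(v\notin\hat{\mathcal C}\mid H=h_T)\le e^{-cT}$ for large $T$.*

*(c) Suppose that some SCM in $\Theta_v$ is equivalent to $\bar M$. Consider any procedure that is not told the detector and satisfies (a) for all SCMs in $\Theta$. Under $\bar M$ and any detector, it reports $v$ with probability at most $\delta$ given the alarm.*

*Proof.* (a) Let $\mathcal S$ reveal the whole window except, in each segment, the order of the two central values of the series that labels it. Both $H$ and the set of segments used in $Q_R$ are functions of $\mathcal S$. A segment whose two values are equal contributes $1/2$ to $Q_R(M)$ for every $M$, and can be ignored.

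No residual involves two of these central sites. Given $\mathcal S$, the orders are therefore independent under any $M$, and the observed order in segment $k$ has probability $\phi(\Delta^M_k)$. Thus $Q_R(M)/Q_R(\bar M)$ is a conditional likelihood ratio, and

$$E^*=\sum_{R\ge1}2^{-R}\int \frac{Q_R(M)}{Q_R(\bar M)}\,d\pi(M)$$

satisfies $\mathbb E_{\bar M}[E^*\mid\mathcal S]=1$. If $v\notin\mathcal C$, then $\bar M\in\Theta_v$, and so $E_v\le E^*$. By Markov's inequality, $P_{\bar M}(\hat{\mathcal C}\not\subseteq\mathcal C\mid\mathcal S)\le\delta$. The probability of an alarm is a function of $\mathcal S$, so (a) follows.

(b) Let $M\in\Theta_v$. By Proposition 1, some function $\Delta_u^M-\Delta_u^{\bar M}$ is not identically zero. By richness, it is nonzero somewhere on $\prod_w(\operatorname{supp}\mu_w)^L$. In the analytic case, this follows from the identity theorem applied to one variable at a time.

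The function $\Delta_u^M$ is jointly continuous in $M$ and in the segment, and $\Theta_v$ is compact. We thus obtain $\eta>0$ and finitely many pairs $(u_j,O_j)$, where each $O_j$ is bounded, open and meets the product of the supports, with the following property. For each $M\in\Theta_v$ there is $j$ such that

$$|\phi(\Delta^M_{u_j})-\phi(\Delta^{\bar M}_{u_j})|\ge\eta\quad\text{on }O_j. \tag{6}$$

Exchanging the two central values changes the sign of $\Delta$, so it preserves the left side of (6). Fix an integer $R$ such that all $O_j$ lie in $[-R,R]^{nL}$.

Let $A$ be the event that, for each $j$, at least $c_0T$ segments labelled $u_j$ lie in $O_j$ in one of their two orders. This event is determined by $\mathcal S$. By Proposition 3, for some $c_0>0$ its complement has exponentially small probability given $H=h_T$.

Two Bernoulli laws whose parameters differ by at least $\eta$ have Hellinger affinity at most $\sqrt{1-\eta^2}\le e^{-\eta^2/2}$. Put $\theta=c_0\eta^2/2$. On $A$, every $M\in\Theta_v$ satisfies

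$$\mathbb E_{\bar M}\Big[\sqrt{Q_R(M)/Q_R(\bar M)}\ \Big|\ \mathcal S\Big]\le e^{-\theta T}.$$

Hence $Q_R(M)\le e^{-\theta T}Q_R(\bar M)$, except with conditional probability at most $e^{-\theta T/2}$.

To make this uniform in $M$, consider the continuous pseudometric

$$d(M,M')=\max_u\sup_{[-R,R]^{nL}}|\Delta^M_u-\Delta^{M'}_u|.$$

Since $\log\phi$ is 1-Lipschitz, $|\log Q_R(M)-\log Q_R(M')|\le T\,d(M,M')$. A union bound over a finite $\theta/4$-net of $\Theta_v$ gives, except with exponentially small probability,

$$\max_{M\in\Theta_v}Q_R(M)\le e^{-3\theta T/4}Q_R(\bar M).$$

The open set $B=\{M\in\Theta:d(M,\bar M)<\theta/4\}$ has $\pi(B)>0$, and

$$\int Q_R\,d\pi\ge\pi(B)e^{-\theta T/4}Q_R(\bar M).$$

Therefore $E_v\ge2^{-R}\pi(B)e^{\theta T/2}$, which exceeds $1/\delta$ for large $T$.

(c) Let $M'\in\Theta_v$ be equivalent to $\bar M$. Under $M'$, the probability of reporting $v$ given $H$ is almost surely at most $\delta$. Otherwise, the detector that fires when this probability exceeds $\delta$ would contradict (a). By Proposition 1, the two models have the same conditional laws given $H$, and they have the same null sets. So the bound also holds under $\bar M$, and averaging over $H$ given the alarm proves the claim. ∎

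Take $\delta=1/T$ and histograms with rich limits. By Theorems 1 and 3, if $\bar M$ is rigid, then $\mathcal C^*\subseteq\hat{\mathcal C}\subseteq\mathcal C$ with probability tending to one. If all SCMs in $\Theta$ are anchored, then $\hat{\mathcal C}=\mathcal C$ with probability tending to one, for almost every intervention.

The proof of (a) only uses that the alarm depends on $\mathcal S$. It therefore also covers any detector that works on the means, maxima or quantiles of each series over the successive segments, including change-point detectors run on these aggregates.

## 5 Examples

In this section all noise variables $\xi$ are standard Gaussian.

**Example 1 (Selection defeats regression).** Let $\gamma=1$, and suppose that no intervention occurs in

$$X_t=\tfrac12X_{t-1}+\xi^x_t,\qquad Y_t=\rho Y_{t-1}+\beta X_{t-1}+\sigma\xi^y_t,\qquad(\rho,\beta,\sigma)=(\tfrac12,1,1).$$

The detector fires when $X$ is agitated and $Y$ is flat. Precisely, over each of the time ranges $0,\dots,T$ and $1,\dots,T+1$, it requires the root mean square of $X$ to lie in $[3,4]$ and that of $Y$ to be at most $1$.

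EasyRCA's adjustment set leads to the regression of $Y_t$ on $Y_{t-1}$, $X_{t-1}$ and $X_t$ for $1\le t\le T+1$, with coefficients $\hat\rho$, $\hat\beta$ and $\hat\beta_0$. The fitted values are an orthogonal projection of the response, so the triangle inequality gives

$$3|\hat\beta|\le1+|\hat\rho|+4|\hat\beta_0|.$$

If all three estimates were within $0.1$ of their true values, this would give $2.7\le2$. So on every selected window, of any length, some estimated direct effect is wrong by more than $0.1$.

The interactions are unaffected. Those of the pairs $(Y_t,Y_{t-1})$, $(Y_t,X_{t-1})$ and $(Y_{t-1},X_{t-1})$ are

$$J_1=\rho/\sigma^2,\qquad J_2=\beta/\sigma^2,\qquad J_3=-\rho\beta/\sigma^2 .$$

Hence $\beta=-J_3/J_1$. Without the loop, only $\beta/\sigma^2$ would remain.

**Example 2 (Without loops, the blame can move).** For $c>0$, consider

$$Z_t=\xi^z_t,\qquad X_t=bZ_t+\xi^x_t,\qquad Y_t=c(X_t+Z_t)+\sqrt c\,\xi_t^y,$$

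with normal values $b=c=1$. The interactions of $(X_t,Y_t)$, $(Z_t,Y_t)$ and $(Z_t,X_t)$ are $1$, $1$ and $b-c$. For every nonzero $d<1$, the model $(b,c)=(1+d,1)$ is therefore equivalent to the model $(1,1-d)$. The only root cause of the first is $X$, and the only root cause of the second is $Y$. So Theorem 1(b) fails without anchoring, on a whole interval of interventions.

**Example 3 (Anchored but not rigid).** For distinct $\rho,\rho'\in(0,1)$, let

$$Y_t=\rho\,(Y_{t-1}+X_{t-1}-\rho'X_t)+\sqrt\rho\,\xi_t .$$

In the notation of Proposition 2,

$$\alpha_Y(z)\alpha_X(1/z)=-(1-\rho z)(1-\rho'z)/z.$$

The nonconstant parts of $\alpha_Y(z)\alpha_Y(1/z)$ and $\alpha_X(z)\alpha_X(1/z)$ are $-(z+1/z)$ and $-\rho\rho'(z+1/z)$. All three expressions are symmetric in $\rho$ and $\rho'$. Exchanging the two parameters thus gives an equivalent mechanism with different direct effects. The finite ambiguity allowed by Proposition 2 does occur.

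## 6 Conclusion

We studied root cause identification when the anomalous window is chosen by an unknown detector of marginal distribution changes. What survives every such choice is the family of interactions. In an ASCGL, loops turn these interactions back into direct effects and root causes, and a single window suffices to find them.

The results assume positive smooth noise densities, a known normal regime and no hidden common causes. The algorithm involves an integral and a maximization whose computational cost we have not analysed, and we have not run experiments. It would be useful to have an efficient version, and to extend the matching criterion to arbitrary lags.
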